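\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{\indent Theorem}[section]
\newtheorem{prop}[theo]{\indent Proposition}
\newtheorem{rem}[theo]{\indent Remark}
\newtheorem{lem}[theo]{\indent Lemma}
\newtheorem{defin}[theo]{\indent Definition}
\newtheorem{ass}[theo]{\indent Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indiq}{\mathbf{1}}

\title[Superlinear Hawkes with inhibition]{Sharp stability criteria for superlinear Hawkes processes with dominant inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study multivariate Hawkes processes whose jump rates grow faster than linearly, so that instantaneous self-excitation alone makes them explode. The weight functions are Lipschitz with suitably integrable tails, and need not be exponential. For power-law rates with a common exponent $p>1$, and under a linear dominance condition on the inhibitory populations, we prove that a stationary version with an exponential moment exists if and only if an explicit differential equation has no exploding solution. This version is then unique and attracts in total variation. The equation involves the weight functions only through their values at time zero. For one excitatory and one inhibitory population, each acting through its own non-negative time profile, and for an invertible matrix of instantaneous weights, we compute the critical inhibitory weight. Above it the process is stable; otherwise it explodes with positive probability. Under the dominance condition we also give a sufficient criterion for general increasing superlinear rates with Lipschitz logarithm.
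\end{abstract}

\maketitle

\section{Introduction and main results}

Take $n$ populations of interacting units, the $j$-th one containing $N_j\ge 1$ units. The labels $1,\dots,n$ are split into two non-empty classes: $\cI$ consists of populations whose action is purely inhibitory, and $\cE$ of the remaining ones. Let $h_{ji}:\R_+\to\R$ be the weight function from population $j$ to population $i$. We write $h_j$ for the column vector $(h_{ji})_{i}$, $h$ for the matrix with columns $h_j$, and
$$W:=h(0)$$
for the matrix of instantaneous weights. Every unit of population $j$ jumps at rate $\psi_j(X_j(t-))$, and $N_jZ_j$ counts the jumps of this population. Thus
\begin{align}
Z_j(t)&=\frac1{N_j}\int_0^t\int_0^\infty \indiq_{\{z\le N_j\psi_j(X_j(s-))\}}\,\pi_j(\dd s,\dd z),\label{eq:Z}\\
X(t)&=\mu+\xi(t)+\int_{(0,t]}h(t-s)\,Z(\dd s),\label{eq:X}
\end{align}
where the $\pi_j$ are independent Poisson random measures of unit intensity on $\R_+^2$. The vector $\mu\in\R^n$ is an external input, and the continuous function $\xi:\R_+\to\R^n$ carries the influence of the past. The solution is built jump by jump up to its explosion time $T_\infty$, and we put $|Z(t)|=\infty$ for $t\ge T_\infty$. Here and below $|\cdot|$ is the $\ell^1$ norm and $x_+=\max(x,0)$. We are mainly interested in the \emph{power rates}
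\begin{equation}\label{eq:power}
\psi_j(x)=\beta_j+\kappa_j\,x_+^p,\qquad \beta_j,\kappa_j>0,\quad 1<p<\infty .
\end{equation}
The exponential rates $\psi_j(x)=\kappa_je^{x}$ will be referred to as the case $p=\infty$.

The classical stability theory of Br\'emaud and Massouli\'e \cite{BM} covers Lipschitz rates, under a spectral radius condition on the matrix $\int|h_{ji}|$ or a boundedness condition. For rectified linear rates and bounded memory it is enough to control the positive parts of the weights \cite{CGMT,SRR}. Raad and L\"ocherbach \cite{RL} showed that inhibition can achieve much more. For two populations, exponential weight functions and $p=1$, they obtained exponential ergodicity with an arbitrarily large spectral radius. Their condition is only sufficient and, as they point out, their Lyapunov function is tied to the Markovian setting. For general rectified linear networks stationarity is undecidable \cite{BK}, so that explicit exact criteria require some structure.

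The rates used in neuroscience often grow faster than linearly, and runaway activity is a known difficulty of such models \cite{GDT}. Bielecki, Jakubowski, Kirchner and Niew\k{e}g{\l}owski \cite{BJKN} treat a single unit with exponential rate. They prove explosion when the weight function is bounded away from zero and positive near the origin. They prove stability when it is non-positive, or has bounded support and is sufficiently negative near the origin. That a separate inhibitory population can control superlinear self-excitation is the idea of the stabilized supralinear network of Ahmadian, Rubin and Miller \cite{ARM}; see also \cite{KT}. That model is a system of ordinary differential equations, and for two populations \cite{ARM} finds stabilisation when the weight matrix has positive determinant and inhibition is fast enough. We know of no stationarity result for the point process in this regime.

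Our aim is to provide such a result, for non-Markovian memory and with a sharp condition. We find that, once inhibition dominates in the sense of Assumption \ref{ass:dom} below, \emph{the memory plays no role}. For power rates, stability is decided by $W$, $p$ and the gains $\kappa_j$. The integrals of the weight functions, the input and the population sizes do not enter.

The reason is a separation of time scales. When a potential is large and positive, many jumps occur before the memory has time to move. We call this a burst. If all bursts end, dominance prevents a new macroscopic burst from starting, and the populations of $\cE$ stay silent on the macroscopic scale. We make this precise by a fluid limit argument in the spirit of \cite{RS,Dai}. Bursts are resolved by an arclength parametrisation, a device borrowed from rate-independent systems \cite{EM}. The coupling by thinning that we use afterwards goes back to \cite{BM}.

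\begin{ass}\label{ass:rates}
Each $\psi_j:\R\to(0,\infty)$ is non-decreasing, $\log\psi_j$ is Lipschitz, and $\psi_j(x)/x\to\infty$ as $x\to\infty$.
\end{ass}

\begin{ass}\label{ass:ker}
There is a non-increasing function $g:\R_+\to\R_+$ with $\int_0^\infty t\,g(t)\dd t<\infty$ such that
\begin{equation}\label{eq:env}
|h_j(s)|\le g(s),\qquad |h_j(t)-h_j(s)|\le g(s)(t-s)\qquad (0\le s\le t).
\end{equation}
Moreover $h_j(0)\ne0$ for all $j$. For $l\in\cI$, all the functions $h_{li}$ are non-positive and $h_{ll}(0)<0$.
\end{ass}

No sign is imposed on the weights issued from $\cE$. The next assumption says that the input to a population of $\cE$ lies strictly below a fixed non-negative combination of inputs. Typically these are the inputs to the inhibitory populations.

\begin{ass}[Dominance]\label{ass:dom}
There are $\delta>0$ and vectors $\alpha^i\in\R_+^n$, $i\in\cE$, such that
\begin{equation}\label{eq:dom}
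h_{ji}(t)\le\langle\alpha^i,h_j(t)\rangle-\delta|h_j(t)|\qquad\text{for all } i\in\cE,\ 1\le j\le n,\ t\ge0 .
\end{equation}
\end{ass}

If $h_j(t)=g_j(t)h_j(0)$ with scalar profiles $g_j\ge0$, this is a condition on $W$ alone.

Put $\xi^*_k=\sup_{[k,k+1]}|\xi|$, and call $\xi$ \emph{admissible} if $\|\xi\|:=\sum_{k\ge0}\xi^*_k<\infty$. A \emph{stationary version} is a stationary point process on $\R$ with finite mean, without simultaneous jumps, and with intensities $N_j\psi_j(X_j(t-))$, where $X(t)=\mu+\int_{(-\infty,t]}h(t-s)Z(\dd s)$. Since $\int t\,g(t)\dd t<\infty$, its past produces an almost surely admissible $\xi$.

\begin{defin}\label{def:stable}
The system is \emph{stable} if the following holds for all sizes $N_j$ and all $\mu$.
\begin{itemize}
\item[(S1)] For every admissible $\xi$, almost surely $T_\infty=\infty$.
\item[(S2)] There is a stationary version $\bar Z$, unique in law. For every admissible $\xi$, the law of $(Z(t+u)-Z(t))_{u\ge0}$ converges in total variation to that of $(\bar Z((0,u]))_{u\ge0}$ as $t\to\infty$. The convergence is exponentially fast if $g$ and $\xi$ decay exponentially.
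\item[(S3)] There are $\lambda,C>0$, depending neither on the $N_j$ nor on $\mu$, such that $\E\exp(\lambda|\bar Z((0,1])|)\le \exp(C(1+|\mu|))$.
\end{itemize}
\end{defin}

By (S3), the mean activity of a stable network grows at most linearly with the input, although each unit responds superlinearly.

We now define bursts. Let $\Omega=\{x\in\R^n:\max_jx_j>0\}$ and $\Psi(x)=(\psi_j(x_j))_j$. For $x\in\Omega$, let $F(x)$ be the convex hull of all limits of
$$\Psi(r_kx^k)/|\Psi(r_kx^k)|,\qquad r_k\to\infty,\quad x^k\to x .$$
A \emph{burst} of length $S\in(0,\infty]$ is a path
$$x(s)=x(0)+W\int_0^s\theta(u)\dd u,\qquad 0\le s<S,$$
such that $x(s)\in\Omega$ for all $s\in(0,S)$ and $\theta(s)\in F(x(s))$ almost everywhere. For power rates, $F(x)$ is the single point $q(x)/|q(x)|$, where $q_j(x)=\kappa_j(x_j)_+^p$.

\begin{theo}\label{theo:net}
Grant Assumptions \ref{ass:rates}, \ref{ass:ker} and \ref{ass:dom}.\\
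1) If no burst starting from $0$ has infinite length, the system is stable.\\
2) For the power rates \eqref{eq:power}, the following are equivalent.
\begin{itemize}
\item[(i)] Every solution of $\dot x=Wq(x)$ exists for all positive times.
\item[(ii)] The system is stable.
\item[(iii)] For some sizes $N_j$, some $\mu$, some admissible $\xi$ and some $\lambda>0$, we have $\E e^{\lambda|Z(1)|}<\infty$.
\end{itemize}
\end{theo}

In the two-population setting of \cite{RL} the criterion becomes explicit, and its failure means explosion. Let $\cE=\{+\}$, $\cI=\{-\}$ and
$$W=\begin{pmatrix}a&-b\\ c&-d\end{pmatrix},\qquad a,b,c,d>0 .$$
In the notation of \cite{RL}, these four numbers are $c_{++}$, $|c_{-+}|$, $c_{+-}$ and $|c_{--}|$. We single out two families of weight functions:
\begin{align}
h_\pm(t)&=g_\pm(t)\,h_\pm(0),&& g_\pm\ge0,\quad g_\pm(0)=1,\label{eq:pre}\\
h_\pm(t)&=\mathrm{diag}(e^{-\nu_+t},e^{-\nu_-t})\,h_\pm(0),&&\nu_\pm>0 .\label{eq:post}
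\end{align}
In the first, each population acts through a profile of its own, of any shape allowed by Assumption \ref{ass:ker}. The second is the family of \cite{RL}. With the convention $1/\infty=0$, put
\begin{equation}\label{eq:bstar}
b_*=\sup_{0<\rho\le c/d}\ \frac1\rho\Big[a-\Big(\frac{\kappa_-}{\kappa_+\rho}\Big)^{1/p}(c-d\rho)\Big].
\end{equation}

\begin{theo}\label{theo:two}
Grant Assumption \ref{ass:ker} and suppose that $ad\ne bc$. Let the rates be power rates, or let $p=\infty$ and $a\ne c$.\\
1) If $b>b_*$, and if the weight functions are of the form \eqref{eq:pre} or \eqref{eq:post}, or satisfy Assumption \ref{ass:dom}, then the system is stable.\\
2) If $b\le b_*$, then $\P(T_\infty\le t)>0$ for all $t>0$, whatever the weight functions, the sizes, $\mu$ and $\xi$. In particular there is no stationary version.
\end{theo}

\begin{rem}
We always have $b_*\ge ad/c$. For $p<\infty$ the supremum is finite and attained, so that strong enough inhibition always stabilises the families \eqref{eq:pre} and \eqref{eq:post}. The determinant condition $b>ad/c$ does not suffice: for $p=2$, $\kappa_+=\kappa_-$, $a=2$ and $c=d=1$, one finds $b_*=(34+14\sqrt7)/27>2$. For $p=\infty$ we have $b_*=ad/c$ if $a<c$, and $b_*=\infty$ if $a>c$.

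The case $ad=bc$ is not treated here. For more than two populations, we do not claim that the failure of (i) forces explosion.
\end{rem}

Our last result shows that Theorem \ref{theo:net} has content in every dimension, and that Assumption \ref{ass:dom} cannot simply be omitted.

\begin{prop}\label{prop:compl}
Consider power rates.\\
1) Any network whose weight functions satisfy \eqref{eq:env}, with $g$ as in Assumption \ref{ass:ker}, becomes stable after adding one suitably connected inhibitory population. This population may consist of a single unit.\\
2) Fix a two-population system satisfying Assumption \ref{ass:ker}, its sizes and its input. Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$ and $\int\chi=1$. Replacing $h_{++}$ by $h_{++}+M\chi$ does not change $W$, but for large $M$ the resulting system has no stationary version.
\end{prop}

\section{Proof of Theorem \ref{theo:net}}

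Assumptions \ref{ass:rates} and \ref{ass:ker} are in force from now on. We fix $w>0$ and $\tau\in(0,1]$, with $1/\tau$ an integer, such that $h_{ll}\le-w$ on $[0,\tau]$ for all $l\in\cI$. The letter $C$ denotes constants that may change from line to line. For a vector $z$, we write $z_\cE$ and $z_\cI$ for its restrictions to the two classes.

\subsection{Bursts}
The sets $F(x)$ are non-empty compact convex sets of probability vectors. By a diagonal argument, the graph of $F$ is closed over $\Omega$. Moreover $F(rx)=F(x)$ for $r>0$, so that $s\mapsto rx(s/r)$ is a burst whenever $x$ is. Finally, $\theta_j=0$ if $\theta\in F(x)$ and $x_j<0$.

We shall pass to the limit by the following standard consequence of Mazur's lemma (see \cite[Chapter 1]{AC}). If $\theta^k\to\theta$ weakly in $L^2$ on an interval, and if $\mathrm{dist}(\theta^k(s),F(x(s)))\to0$ almost everywhere, then $\theta(s)\in F(x(s))$ almost everywhere.

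Given $\delta$ and the $\alpha^i$, introduce the closed convex cone
$$K=\{x\in\R^n:\ x_i\le\langle\alpha^i,x\rangle-\delta|x|\ \text{ for all }i\in\cE\}.$$
Condition \eqref{eq:dom} reads $h_j(t)\in K$. Fix $i_0\in\cE$ and put $\ell(x)=\langle\alpha^{i_0},x\rangle-x_{i_0}$. This linear form satisfies $\ell(x)\ge\delta|x|$ on $K$. Notice also that
\begin{equation}\label{eq:K}
x\in K\setminus\Omega,\ x\ne0\quad\Longrightarrow\quad x_i<0\ \text{ for all }i\in\cE .
\end{equation}

\begin{lem}\label{lem:burst}
Suppose that \eqref{eq:dom} holds for $t=0$.\\
1) If a burst satisfies $x_i(s_0)<0$ for all $i\in\cE$, then $S-s_0\le w^{-1}\sum_{l\in\cI}x_l(s_0)_+$.\\
2) Suppose that no burst starting from $0$ has infinite length. Then there is $L$ such that $S\le L|x(0)|$ for every burst. Moreover, no burst starts from a point of $K\setminus\Omega$.
\end{lem}

\begin{proof}
1) As long as the coordinates in $\cE$ are negative, $\theta$ is carried by $\cI$, and all coordinates of $x$ are non-increasing. This situation therefore lasts on the whole of $[s_0,S)$. For $l\in\cI$ we then have $x_l'\le-w\theta_l$, and $\theta_l=0$ where $x_l<0$. Hence $\int_{s_0}^S\theta_l\le x_l(s_0)_+/w$, and we sum over $l$.

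2) If no such $L$ exists, rescaling gives bursts $x^k$ with $x^k(0)\to0$ and lengths tending to infinity. Along a subsequence they converge locally uniformly to $x(s)=W\int_0^s\theta$, where $\theta(u)$ is a probability vector. Thus $x(s)\in K$ and $\ell(x(s))\ge s\min_j\ell(h_j(0))>0$ for $s>0$.

Fix $s>0$. Since $x^k(s)$ is bounded, part 1) gives $\max_{i\in\cE}x_i^k(s)\ge0$ for large $k$. The same then holds for $x(s)$, and \eqref{eq:K} yields $x(s)\in\Omega$. So $x$ is a burst of infinite length starting from $0$, a contradiction.

The bound just proved excludes bursts starting from $0$. Bursts starting from the other points of $K\setminus\Omega$ are excluded by \eqref{eq:K} and part 1).
\end{proof}

\subsection{A pathwise estimate}
This subsection is deterministic. Let $0<T\le2$, $0<\eps\le\tau/8$ and $R,D\ge0$. An \emph{$(\eps,R,D)$-path} on $[0,T]$ consists of a right-continuous function $z:[0,T]\to\R_+^n$ with non-decreasing coordinates and $z(0)=0$, together with
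$$X(t)=\zeta(t)+e(t)+\int_{(0,t]}h(t-s)z(\dd s),\qquad \Lambda(t)=\int_0^t\Psi(X(s))\dd s .$$
We require that $\zeta$ be $R$-Lipschitz and bounded by $R$, that $e$ be measurable and bounded by $D$, and that
\begin{equation}\label{eq:noise}
|z_j(t)-\Lambda_j(t)|\le\eps\Lambda_j(t)+D\qquad\text{for all } j \text{ and } t\le T .
\end{equation}

We first bound the inhibitory activity by the excitation that it receives.

\begin{lem}\label{lem:inh}
For $l\in\cI$, every $(\eps,R,D)$-path satisfies
$$z_l(T)\le C\big(1+D+\sup\nolimits_t\zeta_l(t)_++|z_\cE(T)|\big),$$
where $C$ depends only on $\psi_l(0)$, $w$, $\tau$ and $\max_{j\in\cE}\sup|h_{jl}|$.
\end{lem}

\begin{proof}
Put $U=D+\sup\zeta_l(\cdot)_++|z_\cE(T)|\max_{j\in\cE}\sup|h_{jl}|$. Let $[u,v]\subset[0,T]$ have length at most $\tau$. For $t\in[u,v]$ we have $X_l(t)\le U-w(z_l(t)-z_l(u))$. If $X_l(t)>0$, then \eqref{eq:noise} gives
$$\Lambda_l(t)-\Lambda_l(u)\le U/w+2\eps\Lambda_l(T)+2D .$$
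After the supremum of these times $t$ (or after $u$ if there are none), $\Lambda_l$ grows at rate at most $\psi_l(0)$ until time $v$. Summing over $2/\tau$ intervals, we get
$$\Lambda_l(T)\le\frac2\tau\big(U/w+2D+\psi_l(0)\big)+\frac{4\eps}{\tau}\Lambda_l(T).$$
We conclude using $4\eps/\tau\le1/2$ and $z_l\le2\Lambda_l+D$.
\end{proof}

The next lemma describes large paths.

\begin{lem}\label{lem:fluid}
Consider $(\eps_k,R_k,D_k)$-paths on $[0,T_k]$ and numbers $r_k\to\infty$ such that
$$\eps_k\to0,\qquad R_k\le r_k,\qquad D_k/r_k\to0,\qquad |z^k(T_k)|\le Cr_k .$$
Let $t^k:[0,S_k]\to[0,T_k]$ be the inverse of $t\mapsto t+|\Lambda^k(t)|/r_k$. Extend $t^k$ and $\zeta^k$ to the right by constants. Along a subsequence $S_k\to S<\infty$, and the functions
$$t^k,\qquad z^k(t^k)/r_k,\qquad \zeta^k/r_k,\qquad X^k(t^k)/r_k$$
converge uniformly to Lipschitz functions $t$, $y$, $\zeta$, $x$, where
\begin{equation}\label{eq:fluid}
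x(s)=\zeta(t(s))+\int_0^sh(t(s)-t(u))\,y'(u)\dd u .
\end{equation}
The function $t$ and the coordinates of $y$ are non-decreasing. Moreover:
\begin{itemize}
\item[(F1)] $y_j'=0$ on $\{x_j<0\}$;
\item[(F2)] on each connected component of $\{s\in(0,S):x(s)\in\Omega\}$, $t$ is constant and $x$ is a burst with $\theta=y'$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:noise}, $|\Lambda^k(T_k)|/r_k$ and $S_k$ are bounded, and $\sup|z^k-\Lambda^k|/r_k\to0$. Put $y^k=\Lambda^k(t^k)/r_k$. Almost everywhere on $(0,S_k)$,
$$(t^k)'=\frac{r_k}{r_k+|\Psi(X^k(t^k))|},\qquad (y^k)'=\frac{\Psi(X^k(t^k))}{r_k+|\Psi(X^k(t^k))|}.$$
So $t^k$, $y^k$ and $\zeta^k/r_k$ are $1$-Lipschitz and bounded, and they converge along a subsequence. Since $h$ is Lipschitz, an integration by parts shows that replacing $z^k$ by $\Lambda^k$ changes $X^k$ by $o(r_k)$, uniformly. It also allows us to pass to the limit in the convolution, which gives \eqref{eq:fluid}.

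Near a point where $x_j<0$ we have $(y_j^k)'\le\psi_j(0)/r_k$ for large $k$, whence (F1).

At a point where $x(s)\in\Omega$, superlinearity gives $|\Psi(X^k(t^k(s)))|/r_k\to\infty$. Hence $(t^k)'\to0$ and $\mathrm{dist}((y^k)',F(x))\to0$ almost everywhere on $\{x\in\Omega\}$. So $t'=0$ and $y'\in F(x)$ almost everywhere on this set. On an interval where $t$ is constant, \eqref{eq:fluid} gives $x'=Wy'$. This proves (F2).
\end{proof}

We come to the key estimate. However large the past activity is, it triggers only a small fraction of new activity in $\cE$.

\begin{prop}\label{prop:key}
Grant Assumption \ref{ass:dom}, and suppose that no burst starting from $0$ has infinite length. For every $\eta>0$ there are $\eps\in(0,\tau/8]$ and $C$ such that every $(\eps,R,D)$-path whose $\zeta$ takes values in $K$ satisfies
\begin{align}
|z(T)|&\le C(1+R+D),\label{eq:keya}\\
|z_\cE(2)-z_\cE(1)|&\le\eta R+C(1+D)\qquad\text{if }T=2 .\label{eq:keyb}
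\end{align}
\end{prop}

\begin{proof}
{\bf Part 1.} Consider a limit, in the sense of Lemma \ref{lem:fluid}, of such paths. By \eqref{eq:fluid}, $x$ takes values in $K$. No burst starts from $K\setminus\Omega$, so (F2) shows that $\{s\in(0,S):x(s)\in\Omega\}$ is an initial interval $(0,s_0)$. We have $t=0$ on $[0,s_0]$, and $s_0=0$ if $x(0)=0$.

We claim that $y_\cE$ is constant on $[s_0,S]$. Otherwise $y_i'(s)>0$ for some $i\in\cE$ and some $s\in(s_0,S)$. Apply $\ell$ to \eqref{eq:fluid}. All contributions are non-negative. That of $y_i$ just before $s$ is positive, because $\ell(h_i(0))>0$ and $h_i$ is continuous. Hence $x(s)\ne0$, and \eqref{eq:K} gives $x_i(s)<0$. This contradicts (F1).

{\bf Part 2.} If \eqref{eq:keya} fails for every $\eps$ and $C$, there are paths with $\eps_k\to0$ and
$$r_k:=|z^k(T_k)|\ge k(1+R_k+D_k).$$
In the limit $\zeta=0$, so that $x(0)=0$ and $y_\cE=0$ by Part 1. Thus $|z^k_\cE(T_k)|=o(r_k)$. Lemma \ref{lem:inh} now gives $|z^k(T_k)|=o(r_k)$, which is absurd.

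{\bf Part 3.} If \eqref{eq:keyb} fails for every $\eps$ and $C$, there are paths with $\eps_k\to0$ and
$$|z^k_\cE(2)-z^k_\cE(1)|>\eta R_k+k(1+D_k).$$
Take $r_k=R_k+k(1+D_k)$. By Part 2, Lemma \ref{lem:fluid} applies. Let $\sigma$ be a limit point of the parameters $\sigma_k$ defined by $t^k(\sigma_k)=1$. Then $t(\sigma)=1$, whence $\sigma>s_0$. But $|y_\cE(S)-y_\cE(\sigma)|\ge\min(\eta,1)$, in contradiction with Part 1.

Both inequalities remain true when $\eps$ is decreased, so they hold with common constants.
\end{proof}

\subsection{Non-explosion and control of the activity}
We return to the process \eqref{eq:Z}--\eqref{eq:X} and put $A_k=|Z(k+1)-Z(k)|$.

\begin{prop}\label{prop:bound}
Under the hypotheses of Proposition \ref{prop:key}, the process does not explode, for any continuous $\xi$, and
\begin{equation}\label{eq:star}
A_k\le\sum_{m=0}^k\gamma(k-m)\big(1+|\mu|+\Gamma_m+\xi^*_m\big),
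\end{equation}
where the $\Gamma_m$ are non-negative random variables with $\P(\Gamma_m>u)\le2ne^{-\eps u/2}$. The number $\eps>0$ and the summable sequence $\gamma\ge0$ do not depend on the sizes, on $\mu$ or on $\xi$. If $g$ decays exponentially, so does $\gamma$.
\end{prop}

\begin{proof}
Let $\eta$ be chosen below, and let $\eps$ be given by Proposition \ref{prop:key}. Put $u_k=(k-1)_+$. For $t\in[u_k,k+1]$ with $t<T_\infty$, write
$$\Delta Z_j=Z_j(t)-Z_j(u_k),\qquad \Delta\Lambda_j=\int_{u_k}^t\psi_j(X_j(s))\dd s .$$
Let $\Gamma_k$ be the supremum of $|\Delta Z_j-\Delta\Lambda_j|-\eps\Delta\Lambda_j$ over $j$ and these $t$, with $\Gamma_k=0$ if there are none. For real $\phi$, the process $\exp(N_j(\phi\Delta Z_j-(e^\phi-1)\Delta\Lambda_j))$, stopped at any jump time, is a supermartingale. We take $\phi=\pm\eps/2$ and use $e^\phi-1\le\phi+\phi^2$. The maximal inequality and $N_j\ge1$ then give the stated tail bound.

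For $T\in(u_k,k+1]$ with $T<T_\infty$, the process on $[u_k,T]$, shifted to the origin, is an $(\eps,R_k,D_k)$-path. Here $e=\mu+\xi(u_k+\cdot)$ and
\begin{gather*}
\zeta(t)=\int_{(0,u_k]}h(u_k+t-s)Z(\dd s)\in K,\\
R_k=\sum_{m\le k-2}g(k-2-m)A_m,\qquad D_k=\Gamma_k+|\mu|+\sup_{[u_k,k+1]}|\xi| .
\end{gather*}
The bound \eqref{eq:keya} does not depend on $T$, so $T_\infty\in(k,k+1]$ is almost surely impossible.

Write $A_k=A_k^\cE+A_k^\cI$ according to the class of the jumps. Put $G(k)=g((k-2)_+)$, and let $*$ be the convolution of sequences indexed by $k\ge0$. By \eqref{eq:keyb}, and by \eqref{eq:keya} for $k=0$,
$$A^\cE\le\eta\,G*A+C_\eta(1+D).$$
Past inhibitory jumps contribute non-positively to $\zeta$. Lemma \ref{lem:inh} therefore gives
$$A^\cI\le C_1\big(1+D+G*A^\cE\big),$$
where $C_1$ does not depend on $\eta$. With $G_1=\delta_0+C_1G$, we obtain
$$A\le\eta\,G_1*G*A+(C_\eta G_1+C_1\delta_0)*(1+D).$$
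Choose $\eta$ so that $\eta\,G_1*G$ has total mass at most $1/2$, and iterate. Since $\sup_{[u_k,k+1]}|\xi|\le\xi^*_{u_k}+\xi^*_k$, this yields \eqref{eq:star}. If $g$ decays exponentially, then $\sum_ke^{\nu k}\eta\,(G_1*G)(k)<1$ for small $\nu>0$, and $\gamma$ decays exponentially too.
\end{proof}

\subsection{Stationary version and coupling}

\begin{prop}\label{prop:stable}
If the conclusion of Proposition \ref{prop:bound} holds, the system is stable.
\end{prop}

\begin{proof}
Property (S1) is part of the hypothesis. Put $\lambda_0=\eps/(4\sum_k\gamma(k))$. By \eqref{eq:star} and Jensen's inequality,
\begin{equation}\label{eq:mom}
\E e^{\lambda_0A_k}\le\exp\big(C(1+|\mu|)+\lambda_0(\gamma*\xi^*)_k\big),\quad
\|A_k\|_{L^2}\le C(1+|\mu|)+(\gamma*\xi^*)_k .
\end{equation}
The influence of the past at time $t$,
$$\xi_t(u)=\xi(t+u)+\int_{(0,t]}h(t+u-s)Z(\dd s),\qquad u\ge0,$$
is a Markov process in $C(\R_+,\R^n)$. We endow this space with locally uniform convergence.

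{\bf Part 1. Existence and (S3).} Let $\xi^{(k)}\to\xi$, and drive all solutions by the same $\pi_j$. On $[0,t]$, the intensities of the solution issued from $\xi$ are bounded, and almost surely no atom of $\pi_j$ lies on the graph of the $j$-th one. By induction over the finitely many relevant atoms, the solution issued from $\xi^{(k)}$ has the same jumps on $[0,t]$ for large $k$. Hence $(\xi_t)$ is a Feller process, and the law of $A_0$ depends continuously on $\xi$.

Start from $\xi=0$. By \eqref{eq:env} and \eqref{eq:mom}, the supremum and the Lipschitz constant of $\xi_t$ have bounded means, and $\sup_t\E|\xi_t(u)|\to0$ as $u\to\infty$. The laws of the $\xi_t$ are thus tight. By the Krylov--Bogoliubov argument, a weak limit of their Ces\`aro averages is invariant. Under this limit, $\E|\xi(u)|\to0$ as $u\to\infty$ by Fatou's lemma. For each $M$, the function $\xi\mapsto\E_\xi\min(e^{\lambda_0A_0/2},M)$ is bounded and continuous. Since a unit interval is covered by two intervals $(k,k+1]$, the bound \eqref{eq:mom} passes to the limit and gives (S3) with $\lambda=\lambda_0/2$.

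Extend the stationary process to $\R$, and let $T\to\infty$ in
$$\xi_t(0)=\xi_{-T}(t+T)+\int_{(-T,t]}h(t-s)Z(\dd s).$$
The first term tends to $0$ in $L^1$, so we have obtained a stationary version.

{\bf Part 2. Coupling.} From now on, constants may depend on the sizes and on $\mu$. Let $Z,Z'$ be issued from $\xi,\xi'$ and driven by the same $\pi_j$. Let $T$ be the first time at which they differ, and suppose that $\|\xi\|+\|\xi'\|\le M$. For $t\le T$ we have $X'(t-)-X(t-)=\xi'(t)-\xi(t)$. As $\log\psi_j$ is Lipschitz,
$$|\psi_j(X_j'(t-))-\psi_j(X_j(t-))|\le C_M\,\psi_j(X_j(t-))\,|\xi(t)-\xi'(t)| .$$
Counting the atoms between the two intensities and using \eqref{eq:mom}, we find
\begin{equation}\label{eq:fail}
\P(k<T\le k+1)\le C_M(\xi-\xi')^*_k .
\end{equation}
So there is $\eps_*>0$ such that $\P(T=\infty)\ge1/2$ whenever $\|\xi\|+\|\xi'\|\le\eps_*$.

Let $\cG(M,k_0)$ be the set of pairs satisfying
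$$\|\xi\|+\|\xi'\|\le M,\qquad \|\xi(k_0+\cdot)\|+\|\xi'(k_0+\cdot)\|\le\eps_* .$$
From such a pair, the probability that neither process jumps in $(0,k_0]$ is bounded below. Consequently
\begin{equation}\label{eq:succ}
\P(T=\infty)\ge\varrho(M,k_0)>0\qquad\text{on }\cG(M,k_0).
\end{equation}

For admissible $\xi$ and $k_0\ge0$,
$$\|\xi_k(k_0+\cdot)\|\le\|\xi(k+k_0+\cdot)\|+\sum_{m<k}A_m\sum_{r\ge k_0}g(k-1-m+r).$$
By \eqref{eq:mom}, $\limsup_m\E A_m\le C$ with $C$ independent of $\xi$. Therefore
$$\limsup_{k\to\infty}\E\|\xi_k(k_0+\cdot)\|\le C\sum_{r\ge k_0}(r+1)g(r).$$
We can thus fix $M$ and $k_0$ such that, for every admissible pair, $\P((\xi_k,\xi_k')\in\cG(M,k_0))\ge1/2$ for all large $k$.

Let $H$ be the event that $Z$ and $Z'$ have the same jumps after some finite time. We have shown that $\P(H)\ge\varrho/2$ for every admissible pair. By the Markov property, the conditional probability of $H$ given the history up to time $k$ is at least $\varrho/2$, for every $k$. L\'evy's zero-one law gives $\P(H)=1$.

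Now let $\xi'$ be random, independent of the $\pi_j$, and distributed as the influence of the past of any stationary version. The intensities determine the law, so $Z'$ is distributed as that version on $(0,\infty)$. This proves convergence in total variation, and hence uniqueness.

{\bf Part 3. Exponential rate.} Suppose that $g$ and $\xi$ decay exponentially. Choose $\nu>0$ such that $g(t)\le Ce^{-2\nu t}$, $\gamma(k)\le Ce^{-2\nu k}$ and $V(\xi):=\sum_ke^{\nu k}\xi^*_k<\infty$. Then
$$V(\xi_k)\le e^{-\nu k}V(\xi)+C\sum_{m<k}e^{-2\nu(k-m)}A_m .$$
By \eqref{eq:mom}, the process $V_k=1+V(\xi_k)+V(\xi'_k)$ satisfies
\begin{equation}\label{eq:drift}
\|V_k\|_{L^2}\le C(1+e^{-\nu k}V_0).
\end{equation}
So there are $k_1$ and $M$ such that $\E V_{k_1}\le V_0/2$ whenever $V_0>M$. Hence the first multiple $\sigma\geq 0$ of $k_1$ with $V_\sigma\le M$ satisfies $\E e^{\nu_1\sigma}\le V_0$, for some $\nu_1\in(0,\nu/2)$.

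The set $\{V_0\le M\}$ is contained in $\cG(M,k_0)$ for large $k_0$. Start a coupling attempt in this set. It succeeds, meaning that $T=\infty$, with probability at least $\varrho$. If it fails, wait until $\lceil T\rceil$ and then until the next return to the set. Call $\sigma'$ the total duration. By \eqref{eq:fail}, \eqref{eq:drift} and the Cauchy--Schwarz inequality,
$$\E[e^{\nu_1\sigma'};T<\infty]\le\sum_{k\ge0}e^{\nu_1(k+1)}\,\E[V_{k+1};k<T\le k+1]\le C\sum_{k\ge0}e^{(\nu_1-\nu/2)k}<\infty .$$
By H\"older's inequality and \eqref{eq:succ}, $\E[e^{\nu_2\sigma'};T<\infty]\le1-\varrho/2$ for some $\nu_2\in(0,\nu_1)$, uniformly on the set. Summing over the number of failures, the starting time $T_c$ of the successful attempt satisfies $\E e^{\nu_2T_c}\le CV_0$. Finally $\E V(\xi')<\infty$ when $\xi'$ is stationary. The total variation distance in (S2) is therefore at most $C(1+V(\xi))e^{-\nu_2t}$.
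\end{proof}

\subsection{End of the proof}
We shall use the identity
\begin{equation}\label{eq:ipp}
X(t)=\mu+\xi(t)+WZ(t)+\int_0^th'(t-u)Z(u)\dd u ,
\end{equation}
and the notation $\vartheta=\min(p-1,1/3)$.

\begin{proof}[Proof of Theorem \ref{theo:net}]
1) This follows from Propositions \ref{prop:bound} and \ref{prop:stable}.

2) Points outside $\Omega$ are equilibria of $\dot x=Wq(x)$. The solutions in $\Omega$, reparametrised by $\int|q(x)|\dd t$, are bursts, and conversely. An exploding solution has $\int|q(x)|\dd t=\infty$, and thus gives a burst of infinite length.

Consider any burst of infinite length. After removing an initial piece we may assume that $x(0)\in\Omega$. By Lemma \ref{lem:burst}, for each $s$ there is $i\in\cE$ with $x_i(s)\ge0$. Since $x(s)-x(0)\in K$ and $\ell(x(s)-x(0))\ge s/C$, the definition of $K$ gives $\langle\alpha^i,x(s)\rangle\ge s/C-C$. As $\max_jx_j(s)$ is positive and continuous, we obtain
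\begin{equation}\label{eq:growth}
|x(s)|\le C(1+s),\qquad C^{-1}(1+s)^p\le|q(x(s))|\le C(1+s)^p .
\end{equation}
Hence $\int_0^\infty\dd s/|q(x(s))|<\infty$, and the corresponding solution explodes. So (i) implies that no burst is infinite, and (ii) follows from 1). Conditioning (S3) on the past shows that (ii) implies (iii).

Suppose finally that (iii) holds and (i) fails. Let $x(t)$, $0\le t<t_*$, be an exploding solution. By a time shift we may take $t_*\le1$. Put
$$q(t)=q(x(t)),\qquad v(t)=\int_0^tq(u)\dd u,\qquad s(t)=1+|v(t)| .$$
By \eqref{eq:growth}, $|x|\le Cs$ and $C^{-1}s^p\le\dot s\le Cs^p$. Moreover $s(t)\to\infty$ as $t\uparrow t_*$.

Fix $t_1<t_*$. Let $\Q$ be the law on $[0,t_1]$ under which the $N_jZ_j$ are independent Poisson processes with intensities $N_jq_j(t)$. We define $X$ from $Z$ by \eqref{eq:X} also under $\Q$. The constants below do not depend on $t_1$. In $L^p(\Q)$, the norm of $Z(t)-v(t)$ is at most $Cs(t)^{1/2}$, and that of $Z(u)$ is at most $Cs(u)$. Also
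$$\int_0^ts(u)\dd u\le C\int_1^{s(t)}r^{1-p}\dd r\le Cs(t)^{1-\vartheta}.$$
Since $x(t)=x(0)+Wv(t)$, the identity \eqref{eq:ipp} gives $\|X(t)-x(t)\|_{L^p(\Q)}\le Cs(t)^{1-\vartheta}$. By the mean value theorem,
$$\E_\Q|\psi_j(X_j(t))-q_j(t)|\le Cs(t)^{p-\vartheta}.$$

Under $\P$ there is no explosion in $[0,1]$, and the intensities are positive. By the likelihood formula for point processes \cite[Chapter 7]{DVJ}, the relative entropy of $\Q$ with respect to $\P$ on $[0,t_1]$ is
$$\mathcal H=\sum_jN_j\,\E_\Q\int_0^{t_1}\Big(q_j\log\frac{q_j}{\psi_j(X_j)}-q_j+\psi_j(X_j)\Big)\dd t .$$
The integrand is at most $|q_j-\psi_j(X_j)|\,(1+\log_+(q_j/\beta_j))$. Consequently
$$\mathcal H\le C\int_0^{t_1}s^{p-\vartheta}(1+\log s)\dd t\le Cs(t_1)^{1-\vartheta}(1+\log s(t_1)).$$
Jensen's inequality now yields
$$\log\E e^{\lambda|Z(1)|}\ge\lambda\,\E_\Q|Z(t_1)|-\mathcal H=\lambda(s(t_1)-1)-\mathcal H .$$
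The right-hand side tends to infinity as $t_1\uparrow t_*$, which contradicts (iii).
\end{proof}

\section{Proofs of Theorem \ref{theo:two} and Proposition \ref{prop:compl}}

In the two-population case we number the coordinates $1$ (for $+$) and $2$ (for $-$). If $ad<bc$, choose $\alpha=(0,\alpha_2)$ with $a/c<\alpha_2<b/d$. For small $\delta$, condition \eqref{eq:dom} then holds at $t=0$, and it holds for all $t$ in the family \eqref{eq:pre}. In the family \eqref{eq:post} it may fail for large $t$, so a separate argument is needed.

\subsection{Exponential weight functions}

\begin{prop}\label{prop:markov}
Consider the family \eqref{eq:post} with $ad<bc$, and suppose that no burst starting from $0$ has infinite length. Then the system is stable.
\end{prop}

\begin{proof}
Lemma \ref{lem:burst} applies and provides $L$. Put $\nu=\min(\nu_+,\nu_-)$, and let $\|W\|$ be the $\ell^1$ operator norm. Enlarging the unit of time multiplies the $\nu_\pm$ and the $\psi_\pm$ by a common factor, and changes neither $W$ nor the bursts. We may therefore assume that $(1+L\|W\|)e^{-\nu}\le1/4$.

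Consider paths on $[0,T]$, $T\le1$, with
$$\zeta(t)=\mathrm{diag}(e^{-\nu_+t},e^{-\nu_-t})\zeta(0),\qquad R=(1+\nu_++\nu_-)|\zeta(0)| .$$
A limit of such paths in the sense of Lemma \ref{lem:fluid} satisfies
$$x'=Wy'-(\nu_+x_1,\nu_-x_2)\,t'\qquad\text{almost everywhere.}$$

{\bf Part 1.} We first show that $y'=0$ almost everywhere on $\{x\notin\Omega\}$. At almost every such point, each $j$ satisfies one of two alternatives. Either $x_j<0$, and then $y_j'=0$. Or $x_j=x_j'=0$, and then $(Wy')_j=0$. All principal submatrices of $W$ are invertible, so $y'=0$.

Next, there is at most one burst. On $\{x_2<0\}$ we have $x_2'\ge0$, so $x_2$ remains non-negative once it is. A burst cannot end at a point where $x_2<0$, because just before that point we would have $x_1>0$ and $x_1'=a>0$. A second burst would thus start from a point $(x_1,0)$ with $x_1\le0$. This point is a non-negative multiple of $W(d,c)^\top$, so it belongs to $K\setminus\Omega$. Lemma \ref{lem:burst} rules this out.

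Outside its only possible burst, $x$ simply decays. If the burst occurs at $t=t_1$, its length is at most $Le^{-\nu t_1}|x(0)|$. Hence
\begin{equation}\label{eq:mk}
|y(S)|\le L|x(0)|,\qquad |x(S)|\le(1+L\|W\|)e^{-\nu t(S)}|x(0)| .
\end{equation}

{\bf Part 2.} There are $\eps$ and $C$ such that all the above paths satisfy
\begin{align*}
|z(T)|&\le C(1+|\zeta(0)|+D),\\
|X(1)-e(1)|&\le\tfrac12|\zeta(0)|+C(1+D)\qquad\text{if }T=1 .
\end{align*}
Indeed, we argue as in Proposition \ref{prop:key}. Counterexamples to the first bound, scaled by $r_k=|z^k(T_k)|$, have a limit with $x(0)=0$ and $|y(S)|=1$. Counterexamples to the second, scaled by $r_k=R_k+k(1+D_k)$, have a limit with $t(S)=1$ and $|x(S)|\ge|x(0)|/2+\iota$, where $\iota\ge0$ and $(1+\nu_++\nu_-)|x(0)|+\iota=1$. Both contradict \eqref{eq:mk}.

{\bf Part 3.} Put $Y=X-\mu-\xi$. Define $\Gamma_k$ as in Proposition \ref{prop:bound}, but on the window $[k,k+1]$, and let $D_k=\Gamma_k+|\mu|+\xi_k^*$. On this window the process is a path of the above type, with $\zeta(0)=Y(k)$. Part 2 excludes explosion and gives
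$$A_k\le C(1+|Y(k)|+D_k),\qquad |Y(k+1)|\le\tfrac12|Y(k)|+C(1+D_k).$$
As $Y(0)=0$, we get \eqref{eq:star} with $\gamma(k)=C2^{-k}$. Proposition \ref{prop:stable} concludes the proof.
\end{proof}

\subsection{Explosion}
For $p<\infty$ and $0<\rho<a/b$, put
$$f(\rho)=\frac{\kappa_-(c-d\rho)_+^p}{\kappa_+(a-b\rho)^p}.$$
This is the ratio of the two jump rates in a burst which has seen $\rho$ inhibitory jumps per excitatory jump, after normalisation by the sizes. The function $f$ is of class $C^1$.

\begin{prop}\label{prop:expl}
Suppose that some $\rho_0\in(0,a/b)$ satisfies $f(\rho_0)\le\rho_0$ if $p<\infty$, or $a-b\rho_0>c-d\rho_0$ if $p=\infty$. Then $\P(T_\infty\le t)>0$ for all $t>0$.
\end{prop}

\begin{proof}
We trap the process below a barrier
$$B(u)=\rho_0u+\varsigma u^\omega,\qquad 1-\vartheta<\omega<1 .$$
If $p=\infty$ or $f(\rho_0)<\rho_0$, take $\varsigma=0$. If $f(\rho_0)=\rho_0$, take $\omega\ne f'(\rho_0)$ and $\varsigma=\mathrm{sign}(\omega-f'(\rho_0))$. Let $M$ be a large integer. The constants below do not depend on $M$.

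With positive probability, the first $MN_+$ jumps are excitatory and the last of them occurs at a time $\sigma\le1/M$. We condition on this event. For $\sigma\le t<T_\infty$, put
$$u(t)=M+\int_\sigma^t\psi_+(X_1(s))\dd s,\qquad v(t)=\int_\sigma^t\psi_-(X_2(s))\dd s .$$
By the random time change theorem \cite[Chapter 7]{DVJ}, the jump counts after $\sigma$ are standard Poisson processes evaluated at $N_+(u-M)$ and $N_-v$. For large $M$, with conditional probability at least $1/2$, we therefore have
$$|Z_1-u|\le u^{2/3},\qquad |Z_2-v|\le(M+v)^{2/3}\qquad\text{on }[\sigma,T_\infty).$$
We work on this event.

Put $\epsilon_0=(a-b\rho_0)/3$. Suppose that $v\ge B(u)$ or $X_1<\epsilon_0u$ at some time of $[\sigma,T_\infty\wedge1)$, and let $t_1$ be the infimum of these times. On $[\sigma,t_1)$ we have $|Z|\le Cu$ and
\begin{equation}\label{eq:blow}
\dot u\ge\psi_+(\epsilon_0u)\ge u^{1+\vartheta}/C .
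\end{equation}
For $\sigma\le t\le t_1$, it follows that
$$\int_0^t|Z(s)|\dd s\le1+C\int_M^{u(t)}r^{-\vartheta}\dd r\le Cu(t)^{1-\vartheta}.$$
By \eqref{eq:ipp},
\begin{equation}\label{eq:approx}
X=W(u,v)^\top+O(u^{1-\vartheta})\qquad\text{on }[\sigma,t_1].
\end{equation}
In particular $X_1(t_1)\ge2\epsilon_0u(t_1)$ for large $M$. By right-continuity, we must have $v(t_1)=B(u(t_1))$. Since $v(\sigma)=0<B(M)$, also $t_1>\sigma$.

Comparing left derivatives at this first contact, and writing $u=u(t_1)\ge M$, we get
$$J:=\frac{\psi_-(X_2(t_1-))}{\psi_+(X_1(t_1-))}\ge B'(u)=\rho_0+\varsigma\omega u^{\omega-1}.$$
On the other hand, \eqref{eq:approx} holds for left limits too. It gives $J=o(1)$ as $M\to\infty$ if $p=\infty$, and
$$J=f(\rho_0+\varsigma u^{\omega-1})+O(u^{-\vartheta})\qquad\text{if }p<\infty .$$
When $\varsigma=0$, this is a contradiction for large $M$. When $\varsigma\ne0$, the inequality $\omega-1>-\vartheta$ gives
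$$J-B'(u)=\varsigma\,(f'(\rho_0)-\omega)\,u^{\omega-1}+o(u^{\omega-1})<0,$$
again a contradiction.

So \eqref{eq:blow} holds on the whole of $[\sigma,T_\infty\wedge1)$. Since $u$ is finite before $T_\infty$, this forces $T_\infty\le1/M+CM^{-\vartheta}$ for all large $M$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{theo:two}]
1) Since $b>b_*\ge ad/c$, we have $ad<bc$. By Theorem \ref{theo:net} and Proposition \ref{prop:markov}, it suffices to exclude a burst of infinite length starting from $0$. Write such a burst as $x(s)=W(u(s),v(s))^\top$, with $u+v=s$. By Lemma \ref{lem:burst}, $x_1(s)\ge0$ for all $s$. Thus $\rho=v/u$ belongs to $[0,a/b]$, and $a/b<c/d$.

If $p<\infty$, then
$$v'=\varphi(\rho):=\frac{\kappa_-(c-d\rho)^p}{\kappa_+(a-b\rho)^p+\kappa_-(c-d\rho)^p}.$$
The inequality $b>b_*$ gives $\rho\kappa_+(a-b\rho)^p<\kappa_-(c-d\rho)^p$ on $[0,a/b]$. Equivalently, $\varphi(\rho)>\rho/(1+\rho)$ on this interval.

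If $p=\infty$, then $b_*<\infty$ forces $a<c$. Hence $a-b\rho<c-d\rho$ at both ends of $[0,a/b]$, and so on the whole interval. This gives $v'=1$.

In both cases, compactness and $v/s=\rho/(1+\rho)$ yield $v'-v/s\ge\epsilon_1$ for some $\epsilon_1>0$. So $(v/s)'\ge\epsilon_1/s$ on $(0,\infty)$, which is impossible since $0\le v/s\le1$.

2) We check the hypothesis of Proposition \ref{prop:expl}. If $ad>bc$, any $\rho_0\in(c/d,a/b)$ will do. Suppose that $ad<bc$. For $p=\infty$, the inequality $b\le b_*$ forces $a>c$, and any small $\rho_0$ will do. For $p<\infty$, let $\rho_0$ attain the supremum in \eqref{eq:bstar}. Then $\rho_0<c/d$, because $b_*\ge b>ad/c$. Moreover
$$a-b\rho_0\ge\Big(\frac{\kappa_-}{\kappa_+\rho_0}\Big)^{1/p}(c-d\rho_0)>0 .$$
Thus $\rho_0<a/b$ and $f(\rho_0)\le\rho_0$.

Finally, conditionally on its past, a stationary version would solve \eqref{eq:Z}--\eqref{eq:X} in law with a continuous $\xi$. It would therefore explode with positive probability.
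\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compl}]
1) Let $\cE$ consist of the given populations, and label the new one by $0$. Give it any power rate with exponent $p$. The function $\bar g(t)=e^{-t}+\int_{t-1}^tg(s_+)\dd s$ is positive, Lipschitz, and at least $g(t)$. For $M>2$, set
$$h_{j0}=M\bar g\quad(j\in\cE),\qquad h_{0i}=-\bar g\quad(i\in\cE\cup\{0\}).$$
Assumption \ref{ass:ker} holds with a larger envelope. Assumption \ref{ass:dom} holds with $\langle\alpha^i,x\rangle=2x_0/M$ and small $\delta$.

A burst starting from the origin stays in $K\cap\Omega$ at positive times. There $x_i\le2x_0/M$ for $i\in\cE$, and hence $x_0>0$. So $|\theta_\cE|\le CM^{-p}\theta_0$, with $C$ independent of $M$. For large $M$,
$$x_0'=\bar g(0)\big(M|\theta_\cE|-\theta_0\big)\le\bar g(0)\,\theta_0\,(CM^{1-p}-1)<0 .$$
This contradicts $x_0>0$, and Theorem \ref{theo:net} applies.

2) Suppose that a stationary version exists, and let $m_\pm$ be the means of $Z_1((0,1])$ and $Z_2((0,1])$. Apply Lemma \ref{lem:inh} on $[0,1]$, with $\eps=\tau/8$, with $\zeta$ the influence of the past, and with $D=\Gamma_0+|\mu|$. Since $\E\sup\zeta_2(\cdot)_+\le Cm_+$, we get $m_-\le C(1+m_+)$. Only the weight functions arriving at the inhibitory population are involved, so $C$ does not depend on $M$.

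Hence $\E X_1(0)\ge(M-C)m_+-C$. As $m_+\ge\beta_+$, this is at least $Mm_+/2$ for large $M$. By Jensen's inequality, $m_+=\E\psi_+(X_1(0))\ge\kappa_+(Mm_+/2)^p$. So $1\ge\kappa_+(M/2)^p\beta_+^{p-1}$, which is false for large $M$.
\end{proof}

\end{document}
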